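# Near-Tight Cell Probe Bounds for Sharded Boolean Matrix-Vector Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty, Kamma and Larsen [STOC'18] showed how to multiply an $n\times n$ Boolean matrix by a query vector using $\tilde O(n^{3/2})$ probes and an index of $\tilde O(n^{3/2})$ bits. They proved this optimal when the rest of the memory is a verbatim copy of the matrix. We show that it remains optimal, up to a factor $n^{o(1)}$, for a large class of data structures that are neither systematic nor succinct.

Fix in advance a partition of the matrix into *shards* of at most $n$ entries each. Allow an arbitrary $r$-bit index that is read for free, and any polynomial number of cells of $O(\lg n)$ bits. Given the index, each cell may be an arbitrary function of one shard, or a function of the whole matrix with a polynomial-size decision tree, such as the OR of any set of entries. We prove that the query time $t$ satisfies $tr\ge n^{3-o(1)}$ for $n^{3/2}\le r\le n^{2-\Omega(1)}$. When the shards are the rows, or the columns, this holds down to $r=n$. The bounds apply to randomized query algorithms, and also over $\mathbb F_2$.

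## 1 Introduction

In the Boolean matrix-vector problem, a matrix $M\in\{0,1\}^{n\times n}$ is preprocessed, and a query $v\in\{0,1\}^n$ asks for $Mv$ over the Boolean semiring. Henzinger et al. [HKNS15] based many conditional lower bounds on the conjecture that such queries need almost quadratic time.

The cell probe model [Yao81] counts only memory accesses, and there the problem is easier. Larsen and Williams [LW17] achieved $\tilde O(n^{7/4})$ probes. Chakraborty, Kamma and Larsen [CKL18] reduced this to $\tilde O(n^{3/2})$. Both data structures are *systematic*: they consist of $M$ itself and a short index. For systematic data structures with $n\le r\le n^2/4$ index bits, [CKL18] also proved that a query must read $\Omega(n^3/r)$ entries of $M$. They left open how much faster queries can be when the memory is arbitrary.

**Known Lower Bounds.** For unrestricted data structures, known techniques stop at about $n$ probes. Over $\mathbb F_2$, bounds of roughly this order are proved in [CKLM18, NR20]. Later work on systematic data structures includes a sharper trade-off for linear indexes over $\mathbb F_2$ [NR20], and trade-offs for matrix powering and set disjointness [GHLPY26]. These trade-offs assume that a probe outside the index returns a raw input entry.

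**Re-encoding the Matrix.** The proof in [CKL18] depends heavily on this assumption. It uses only $4r/n$ fixed queries. If each row may be preprocessed, then a row can store its answers to all of them, and one probe per row suffices.

Many familiar representations preprocess pieces of the matrix in this way. Examples are hash tables or sketches for the rows, compressed tiles, and Four Russians tables [ADKF70]. One can simulate a probe to a piece with $P$ entries by reading the entire piece, which gives $tPr=\Omega(n^3)$. For $P=n$ and $r=n^{3/2}$, this is only $t=\Omega(\sqrt n)$. Our main result raises that bound to $n^{3/2-o(1)}$.

### 1.1 Our Results

A set of matrix entries has *thickness* at most $a$ if each of its entries can be charged to its row or to its column so that no row or column is charged more than $a$ times. Any $a$ full rows qualify, as do any $a$ full columns. So does every set of at most $a^2$ entries: charge an entry to its column if that column meets the set at most $a$ times, and to its row otherwise.

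A *sharded data structure* has a partition of $[n]\times[n]$ into *shards*, which does not depend on $M$. It stores an arbitrary index $R(M)\in\{0,1\}^r$ and at most $2^w$ cells of $w\ge\lg n$ bits. Cell $c$ contains $f_{R(M),c}(M)$, where each function $f_{\rho,c}$ is of one of two kinds.

- A *shard cell* is an arbitrary function of the entries of one shard.
- A *tree cell* is computed by a decision tree over the entries of $M$ with at most $2^w$ leaves. The depth is not restricted.

The query algorithm receives the index for free and adaptively probes at most $t$ cells. It may be randomized, and for every $M$ and $v$ it must return $Mv$ with probability at least $2/3$.

Systematic data structures are the special case in which every cell is a single entry. Already for $w=3\lceil\lg n\rceil$, a tree cell can hold the OR of any set of entries, or the position of the next $1$ in any list of entries. In particular, adjacency lists can be traversed along both rows and columns. These sets and lists may be chosen according to the index.

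Throughout, let $\lambda=2^{\lceil\sqrt{\lg n}\,\rceil}=n^{o(1)}$, and assume that $n$ is sufficiently large.

**Theorem 1.1.** *Consider a sharded data structure for Boolean matrix-vector multiplication whose shards have thickness at most $a$. If $r+an\le n^2/\lambda^{10}$, then*
$$t\cdot w^2\cdot(r+an)\ \ge\ n^3/\lambda^{10}.$$
*If there are no tree cells, then $w^2$ can be replaced by $w$.*

For $w=n^{o(1)}$, shards of thickness up to $r/n$ therefore improve the systematic trade-off by at most a factor $n^{o(1)}$. In particular, the upper bound of [CKL18] has the optimal exponent in the following class.

**Corollary 1.2.** *A sharded data structure with $w=n^{o(1)}$, thickness at most $\sqrt n$ and an index of at most $n^{3/2+o(1)}$ bits has query time $n^{3/2-o(1)}$ or more.*

The theorem also constrains arbitrary cell probe data structures, since cells that are of neither kind can be moved into the index.

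**Corollary 1.3.** *Fix $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. Consider any data structure for Boolean matrix-vector multiplication with polynomial space, $w=O(\lg n)$ and query time $n^{1+\varepsilon}$. For every partition into shards of thickness at most $n^{1-\varepsilon-\delta}$, more than $n^{2-\varepsilon-\delta}$ of its cells are neither shard cells nor tree cells.*

Indeed, otherwise Theorem 1.1 would apply with $tw^2(r+an)=\tilde O(n^{3-\delta})$. We do not obtain a superlinear query time bound for unrestricted data structures, and that question remains open.

**Techniques.** We plant an almost empty rectangle in a random block, and call the few $1$s inside it *needles*. A few queries reveal a constant fraction of the needles. A shard that sees only one entry per column of the block cannot distinguish needles from noise. The index can distinguish them, but only in a limited number of blocks. We therefore use a Ruzsa–Szemerédi graph to pack many independent blocks into $M$, in such a way that a query addresses many blocks without touching the others.

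The main difficulty is that the index depends on all of $M$ and is known to every shard. This destroys the rectangle property on which communication lower bounds rely. We show that the total deviation from the rectangle property, summed over all shards, is at most $r$ bits, however long the interaction lasts.

Several ingredients come from earlier work. Ruzsa–Szemerédi graphs are used to hide instances in streaming lower bounds [GKK12], and appear in lower bounds for combinatorial matrix multiplication [DKS18]. Our analysis of a single entry follows the information complexity method [BJKS04], which [BEOPV13] applied to a coordinator with private channels. Ko and Weinstein [KW20] earlier proved a bound for AND that tolerates a small correlation between the inputs, and Claim 5.3 is a statement of this type. Our treatment of tree cells resembles presampling [CDGS18].

## 2 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$ and $\lg=\log_2$. For a real function $f$ on a finite set, $\|f\|=\sum_z|f(z)|$.

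**Information Theory.** We use entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$, all in bits. Besides the chain rules and the convexity of $\mathrm{KL}$, we need four standard facts.

- **(F1)** $\|P-Q\|^2\le2\,\mathrm{KL}(P\,\|\,Q)$ (Pinsker's inequality).
- **(F2)** If $Q$ is a product distribution, then $\mathrm{KL}(P\,\|\,Q)$ is at least the sum of the divergences between corresponding marginals. With two factors, it is also at least their mutual information under $P$.
- **(F3)** If $W_1,W_2,\dots$ are independent and every subscript lies in at most $b$ of the sets $J_1,J_2,\dots$, then $\sum_pI(W_{J_p};R)\le b\,H(R)$.
- **(F4)** $H(A)\le\mathbb E\lg(1/Q(A))$ for every distribution $Q$.

**Ruzsa–Szemerédi Graphs.** A matching is *induced* if the graph has no further edge between the vertices it covers. The next lemma is a form of the geometric construction in [Beh46, RS78, AMS12].

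**Lemma 2.1.** *For every $2\le m_0\le n$ there is a bipartite graph with $m$ vertices on each side, where $m_0\le m\le\lambda m_0$, that has at least $m^2/\lambda^3$ edges. Its edges can be partitioned into at most $\lambda m$ induced matchings.*

*Proof.* Let $d=\lg\lambda$, let $k$ be the least integer with $k^d\ge m_0$, and put $m=k^d$. Then $2\le k\le\lambda$ and $m\le2^d(k-1)^d\le\lambda m_0$.

Both sides of the graph are copies of $[k]^d$. The squared Euclidean distance $|x-y|^2$ takes at most $dk^2\le\lambda^3$ values. Let $\Delta$ be its most frequent value, and join $x$ to $y$ when $|x-y|^2=\Delta$. Color this edge by $x+y$. There are at most $\lambda m$ colors, and each color class is a matching.

Suppose that $(x,y)$ and $(x',y')$ have color $s$, and that $(x,y')$ is an edge. The vectors $2x-s$ and $2y'-s$ have squared length $\Delta$, and their difference has squared length $4\Delta$. By the parallelogram law their sum is zero. Hence $(x,y')$ also has color $s$. ∎

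## 3 Upper Bounds for Sharded Data Structures

The following examples show that the dependence on $r$, on $a$ and on $w$ in Theorem 1.1 is each attained in some regime, up to a factor $n^{o(1)}$. They are variants of known constructions: greedy covering [CEEP16, LW17, CKL18] and table lookup [ADKF70].

**Proposition 3.1.** *There are deterministic sharded data structures with the following parameters.*

1. *For $n\le k\le n^2$, a systematic one with $t\le2k$ and $r=O(n^3\lg n/k)$.*
2. *For $\lg n\le a\le n$, one with thickness $a$, no index, no tree cells, $w=O(a)$ and $t=O(n^2/a^2)$.*
3. *For $\lg n\le k\le n^{1/3}$, one with thickness $1$, no index, $w=O(k)$ and $t=O(n^2/k^2)$.*

*Proof.* (1) Given $v$, scan every row along the support of $v$ until the first $1$. Let $Z(v)$ be the set of $0$-entries passed. It is determined by $v$ and the stopping points, so $O(n\lg n)$ bits describe it. While some $Z(v)$ has more than $k$ entries outside the sets stored so far, store it in the index. This happens at most $n^2/k$ times. A query performs the scan and skips the stored zeros, so it reads at most $k$ zeros and $n$ ones.

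(2) The shards are $a\times a$ tiles. Store the product of each tile with every vector in $\{0,1\}^a$.

(3) Divide $M$ into $k\times k$ tiles, and store the OR of every submatrix of every tile as a tree cell. For each tile, probe the OR over the columns in $v$ and the rows in which no $1$ has been found yet. If it is $1$, probe these rows separately. This last step occurs at most $n$ times, so $t=O(n^2/k^2+nk)$. ∎

## 4 Matching Lower Bound for Sharded Data Structures

In this section we prove Theorem 1.1, using one lemma whose proof is given in Section 5.

Pad the index to $r+an$ bits, and from now on let $r$ denote the padded length. Thus $an\le r\le n^2/\lambda^{10}$, and our goal is $tw^2r\ge n^3/\lambda^{10}$. Let $\Gamma$ be the graph of Lemma 2.1 for $m_0=\lceil\lambda^4r/n\rceil$. Then
$$\lambda^4r/n\ \le\ m\ \le\ 2\lambda^5r/n\ \le\ 2n/\lambda^5. \tag{1}$$
Put $b=9n/m$ and $q=1/b$.

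**A Family of Input Matrices.** We will choose a map $g$ from rows to left vertices of $\Gamma$, and a map $h$ from columns to right vertices. Every edge $(x,y)$ defines a *block* $g^{-1}(x)\times h^{-1}(y)$. A *row segment* is a row of a block, and a *column segment* is a column of a block.

**Claim 4.1.** *There are maps $g,h$ and a set of $N\ge n^2/(4\lambda^3)$ entries inside blocks, called* active, *with the following properties.*

1. *Every segment contains at most $b$ active entries.*
2. *Either no column segment contains two active entries of the same shard, or no row segment does.*

*Proof.* In every shard, fix a charging as in the definition of thickness. Suppose that at least half of all entries are charged to columns. The other case is symmetric.

Choose all values of $g$ and $h$ independently and uniformly. An entry $(i,j)$ charged to its column is active if:

- $(g(i),h(j))$ is an edge;
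- both $g^{-1}(g(i))$ and $h^{-1}(h(j))$ have at most $b$ elements; and
- no other entry $(i',j)$ of the same shard that is charged to column $j$ has $g(i')=g(i)$.

Both properties hold by construction. The first condition has probability at least $\lambda^{-3}$. Given $g(i)$ and $h(j)$, the second fails with probability at most $1/8+1/8$, by Markov's inequality. The third fails with probability at most $a/m\le\lambda^{-4}$. So the expected number of active entries is at least $(n^2/2)\cdot\lambda^{-3}/2$. ∎

Fix these maps and active entries. Declare each segment *live* or *dead* by an independent fair coin. Given these coins, draw the entries of $M$ independently:

- An inactive entry is $0$.
- An active entry whose two segments are both live is $1$ with probability $q$. Such a $1$ is a *needle*.
- Every other active entry is $1$ with probability $1/3$.

**Finding Needles.** Consider a *searcher* who knows which segments are live, can run queries, and can read individual entries of $M$.

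**Lemma 4.2.** *There is a searcher that makes $\tau=O(t\lambda m\lg^2n)$ cell probes and reads at most $nm$ entries, such that the expected number of needles it reads is at least $qN/9$.*

*Proof.* For each induced matching $C$ of Lemma 2.1, define $v^C$ as follows. Set $v^C_j=1$ exactly when $h(j)$ lies on an edge of $C$ and the segment of column $j$ in that edge's block is live.

Consider a live segment of row $i$ in the block of an edge $e\in C$. If $M_{ij}=v^C_j=1$, then $(g(i),h(j))$ is an edge between vertices covered by $C$. Since $C$ is induced, this edge is $e$. So the $1$s of row $i$ on the support of $v^C$ are exactly the needles of this segment.

Give the columns distinct binary names of length $\lceil\lg n\rceil$. For each $C$ and each bit position, the searcher queries the restriction of $v^C$ to the columns whose name has a $1$ in that position. If a row segment contains exactly one needle, the answers spell the name of its column. For every row segment, the searcher reads the entry so named, provided that it is active.

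Each query is repeated $O(\lg n)$ times and the majority is taken. Then all answers are correct with probability at least $0.9$, for every outcome of the segment coins and of $M$.

An active entry is a needle with probability $q/4$. Given this, each other active entry of its row segment is a needle with probability $q/2$. Hence it is the only needle there with probability at least $1-bq/2=1/2$. The expected number of needles read is at least $0.9\,qN/8\ge qN/9$. ∎

**Removing Tree Cells.** We let the searcher evaluate tree cells itself. It walks down the tree and reads each active entry the first time that entry is needed. The trees may be deep, but on our distribution this is cheap.

**Lemma 4.3.** *With probability at least $1-2^{-r}$, there is a set $U$ of at most $32r$ segments with the following property. In every tree cell, the path followed by $M$ contains fewer than $(24w)^2$ distinct active entries that have neither segment in $U$.*

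*Proof.* Start with $U=\emptyset$. While some path followed by $M$ violates the property, let $F$ consist of its first $(24w)^2$ distinct active entries with neither segment in $U$. Add all segments of these entries to $U$.

Fix an index value $\rho$. Its trees have at most $2^{2w}$ root-to-leaf paths in total. A sequence of $J$ chosen paths determines the sets $F_1,\dots,F_J$, as well as the values that $M$ must take on them. Let $k_\ell$ be the number of segments meeting $F_\ell$. An entry is determined by its two segments, so $k_\ell\ge2\sqrt{|F_\ell|}=48w$.

At least $k_\ell/2$ of these segments are of the same kind, say column segments. Pick one entry of $F_\ell$ in each of them. Given the coins of the row segments, the picked entries are independent. Each takes a prescribed value with probability at most $\frac12+\frac12\cdot\frac23=\frac56$. So $M$ has the required values on $F_\ell$ with probability at most $(5/6)^{k_\ell/2}\le2^{-k_\ell/8}$.

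Different sets $F_\ell$ meet disjoint sets of segments, so these events are independent. If $k=\sum_\ell k_\ell>32r$, their joint probability is at most
$$2^{-k/16}\cdot2^{-k/16}\le2^{-2r}\,2^{-3wJ}.$$
A union bound over $\rho$ and all sequences gives failure probability at most $2^r\,2^{-2r}\sum_{J\ge1}2^{2wJ-3wJ}\le2^{-r}$. ∎

The segments in $U$ contain at most $32rb$ active entries. The searcher now probes only shard cells, at most $\tau$ times. The expected number of entries it reads is
$$O(\tau w^2+br+nm). \tag{2}$$

**The Search Game.** What remains is an instance of the following game. There are at most $N$ *positions*, partitioned among *players*. Every position has a *key*. The positions of one player have distinct keys, and each key belongs to at most $b$ positions.

The keys receive independent uniform bits $W$, and $Y_i$ denotes the bit of the key of position $i$. Given $W$, the bits $X_i$ are independent, with
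$$\Pr[X_i=1\mid W]=\begin{cases}1/3&\text{if }Y_i=0,\\ q&\text{if }Y_i=1.\end{cases}$$
A coordinator knows $W$. Player $p$ knows the restriction $X_p$ of $X$ to its own positions. Everyone receives an arbitrary advice string $R=R(X)\in\{0,1\}^r$.

For each advice value there is a finite deterministic protocol, defined on all inputs. In it, the coordinator repeatedly sends a request to a player of its choice and receives a reply. A player sees only its own conversation $\Pi_p$. The *cost* is $B=\sum_pH(\Pi_p)$. A position $i$ of player $p$ is *caught* if $Y_i=1$ and the pair $(R,\Pi_p)$ forces $X_i=1$.

**Lemma 4.4.** *If $q=1/b\le1/4$, then the expected number of caught positions is $O\big(q\sqrt{N(B+br)}\big)$.*

*Proof of Theorem 1.1.* Suppose that the second property of Claim 4.1 holds for column segments. Otherwise, exchange the roles of row and column segments in the next paragraph.

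Condition on the searcher's random bits, on the coins of the row segments, and on all entries in dead row segments. We obtain a search game. Its positions are the active entries in live row segments, its keys are the column segments, and its players are the shards. The advice is the index, and the coordinator is the searcher. A request asks a shard for one of its cells or one of its entries. Every needle that the searcher reads is caught.

We bound the cost by (F4). Give each pair (address, content) weight $2^{-2w}n^{-2}/2$, each pair (entry, value) weight $n^{-4}/4$, and an end marker weight $1-n^{-2}$. These weights define a distribution on conversations. Under it, a cell probe costs $O(w)$ bits and an entry costs $O(\lg n)$ bits. The end markers of the at most $n^2$ players cost $O(1)$ bits together. Averaging over the conditioning and using (2),
$$\mathbb E B=O\big(\tau w+(\tau w^2+br+nm)\lg n\big). \tag{3}$$

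Lemmas 4.2 and 4.4, with Jensen's inequality, give $qN/9=O\big(q\sqrt{N(\mathbb EB+br)}\big)$. Hence
$$\mathbb EB+br=\Omega(N)=\Omega(n^2/\lambda^3).$$
By (1), $br\le9n^2/\lambda^4$ and $nm\le2n^2/\lambda^5$. These terms are negligible, even when multiplied by $\lg n$. It follows that $\tau w^2\lg n=\Omega(n^2/\lambda^3)$.

Since $\tau=O(t\lambda^6(r/n)\lg^2n)$, we conclude that
$$tw^2r=\Omega\!\left(\frac{n^3}{\lambda^9\lg^3n}\right),$$
which exceeds $n^3/\lambda^{10}$ for large $n$. Without tree cells, the term $\tau w^2$ is absent from (2) and (3), and the same calculation bounds $twr$. ∎

## 5 Lower Bound for the Search Game

This section proves Lemma 4.4. Write $\sigma_p=(R,\Pi_p)$, and let $Y_p$ be the restriction of $Y$ to the positions of player $p$. Let $A_p$ be the set of inputs on which player $p$, given advice $R$, would answer the requests in $\Pi_p$ as recorded there. This set is determined by $\sigma_p$. We write $\mu$ for the prior distribution of the inputs.

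**An Approximate Rectangle Property.** Without advice, the distribution of $X_p$ given $(Y_p,\sigma_p)$ would be the prior restricted to $A_p$. We measure the deviation by
$$\kappa_p=\mathbb E\ \mathrm{KL}\Big(\mathrm{Law}(X_p\mid Y_p,\sigma_p)\ \Big\|\ \mu(X_p\mid Y_p,\ X_p\in A_p)\Big).$$

**Claim 5.1.** $\sum_p\kappa_p\le r$.

*Proof.* Fix $W$ and an advice value $\rho$. Run the protocol for $\rho$ on all inputs $X$, including those with $R(X)\ne\rho$. The transcripts partition the inputs into boxes $A=\prod_pA_p$.

In the real game, given $W$, $R=\rho$ and the entire transcript, $X$ has distribution $\mu(\cdot\mid W,A)$ conditioned further on $R(X)=\rho$. Its divergence from $\mu(\cdot\mid W,A)$ is $\lg(1/\gamma)$, where $\gamma=\mu(R=\rho\mid W,A)$. The pair $(\rho,A)$ occurs with probability $\gamma\,\mu(A\mid W)$. Therefore
$$\mathbb E[1/\gamma\mid W]\le\sum_\rho\sum_A\mu(A\mid W)=2^r,$$
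where the inner sum ranges over the boxes for $\rho$. By Jensen's inequality, $\mathbb E\lg(1/\gamma)\le r$.

The distribution $\mu(\cdot\mid W,A)$ is the product of the distributions $\mu(X_p\mid Y_p,X_p\in A_p)$. By (F2), the expected divergences of the marginals sum to at most $r$. The $p$-th factor depends only on $(Y_p,\sigma_p)$. So, by convexity, conditioning the $p$-th marginal only on $(Y_p,\sigma_p)$ cannot increase its expected divergence. ∎

**Splitting over Positions.** For the analysis, attach to every position a bit $D_i$, drawn from $(X_i,Y_i)$ with fresh randomness. The joint probabilities are:

| $(X_i,Y_i)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $D_i=0$ | $1/6$ | $1/6$ | $q/2$ | $q/2$ |
| $D_i=1$ | $1/6$ | $0$ | $1/2-q$ | $0$ |

Given $D_i$, the bits $X_i$ and $Y_i$ are independent. The triples $(X_i,Y_i,D_i)$ of one player are mutually independent, because its keys are distinct.

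Order the positions of each player $p$. For one such position $i$, let $Z_i$ consist of $\sigma_p$, the bits $D_j$ of the player's other positions, and the pairs $(X_j,Y_j)$ of its earlier positions. Define
$$\delta_i=I(X_i,Y_i;Z_i\mid D_i),\qquad c_i=I(X_i;Y_i\mid Z_i,D_i).$$

**Claim 5.2.** *Summing over all positions, $\sum_i\delta_i\le B+(b+1)r$ and $\sum_ic_i\le r$.*

*Proof.* By independence and the chain rule, the $\delta_i$ of player $p$ sum to $I(X_p,Y_p;\sigma_p\mid D_p)$. Since $D_p$ is independent of $\sigma_p$ given $(X_p,Y_p)$, this is at most
$$I(X_p,Y_p;\sigma_p)\le I(Y_p;R)+I(X_p;R\mid Y_p)+H(\Pi_p).$$
By (F3), the first terms sum to at most $br$ over all players. Since $X_p$ is independent of $W$ given $Y_p$, the second term is at most $I(X_p;R\mid W)$. The $X_p$ are independent given $W$, so these terms sum to at most $r$, again by (F3). This proves the first bound.

For the second bound, fix $p$. Let $P$ be the distribution of $(\sigma_p,X_p,Y_p,D_p)$, and put
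$$Q(\sigma,x,y,d)=P(\sigma,y)\ \mu(x\mid y,A_p)\ \mu(d\mid x,y).$$
Then $\mathrm{KL}(P\,\|\,Q)=\kappa_p$. We can also write
$$Q(\sigma,x,y,d)=\frac{P(\sigma,y)}{\mu(y)\,\mu(A_p\mid y)}\cdot\mathbf 1[x\in A_p]\cdot\mu(d)\,\mu(x\mid d)\,\mu(y\mid d),$$
where $0/0=0$. So under $Q$, the vectors $X_p$ and $Y_p$ are independent given $(\sigma_p,D_p)$. They remain independent when we also fix a prefix of each.

Apply the chain rule to $\mathrm{KL}(P\,\|\,Q)$, revealing $(\sigma_p,D_p)$ first and then the pairs $(X_i,Y_i)$ in order. The term for position $i$ is an expected divergence from a product distribution. By (F2), it is at least $c_i$. Thus the $c_i$ of player $p$ sum to at most $\kappa_p$, and Claim 5.1 finishes the proof. ∎

**A Single Position.** Fix $i$. Let $P_{xy}$ be the distribution of $Z_i$ given $(X_i,Y_i)=(x,y)$. Conditioning further on $D_i$ does not change this distribution.

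**Claim 5.3.** $\|P_{01}-P_{11}\|=O(\eta)$, *where* $\eta=\sqrt{\delta_i}+\sqrt{c_i/q}$.

*Proof.* The quantity $\delta_i$ is the average, with the weights in the table, of the divergence of $P_{xy}$ from the distribution of $Z_i$ given $D_i$. In the first row, the pairs $(0,0)$ and $(1,0)$ have weight $1/6$. In the second row, the pairs $(0,0)$ and $(0,1)$ have weight at least $1/6$. By (F1) and the triangle inequality,
$$\|P_{00}-P_{10}\|=O(\eta),\qquad\|P_{00}-P_{01}\|=O(\eta). \tag{4}$$

Let $\theta(z)=\Pr[X_i=1\mid Z_i=z,D_i=0]$. Given $D_i=0$ and $Y_i=y$, the bit $X_i$ is uniform, so $Z_i$ has distribution $\bar P_y=(P_{0y}+P_{1y})/2$.

Under this conditioning, compare the distribution of $(X_i,Z_i)$ with the following one: draw $z$ from $\bar P_y$, then set $X_i=1$ with probability $\theta(z)$. Their divergence, multiplied by $\Pr[D_i=0,Y_i=y]$, is one of the nonnegative terms that sum to $c_i$. This probability is $1/3$ for $y=0$ and $q$ for $y=1$. Hence (F1) gives
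$$\big\|\theta\bar P_y-\tfrac12P_{1y}\big\|=O(\eta)\qquad\text{for }y=0,1. \tag{5}$$

Take $y=0$ in (5). By (4), both $\bar P_0$ and $P_{10}$ are within $O(\eta)$ of $P_{01}$. Since $0\le\theta\le1$,
$$\big\|(\theta-\tfrac12)P_{01}\big\|=O(\eta). \tag{6}$$

Now sum the identity
$$\tfrac14(P_{01}-P_{11})=\big(\theta\bar P_1-\tfrac12P_{11}\big)-\big(\theta-\tfrac12\big)\bar P_1$$
over all $z$ with $P_{01}(z)>P_{11}(z)$. The left side becomes $\|P_{01}-P_{11}\|/8$. The first term on the right contributes $O(\eta)$, by (5). For these $z$ we have $\bar P_1(z)\le P_{01}(z)$, so the second term contributes $O(\eta)$, by (6). ∎

*Proof of Lemma 4.4.* Whether $\sigma_p$ forces $X_i=1$ is determined by $Z_i$, and this event has probability zero under $P_{01}$. Position $i$ is therefore caught with probability at most $(q/2)\|P_{01}-P_{11}\|$. By Claim 5.3 and the Cauchy–Schwarz inequality, the expected number of caught positions is
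$$O(q)\sum_i\Big(\sqrt{\delta_i}+\sqrt{bc_i}\Big)=O\Bigg(q\sqrt{N\Big(\sum_i\delta_i+b\sum_ic_i\Big)}\Bigg).$$
Claim 5.2 bounds this by $O\big(q\sqrt{N(B+br)}\big)$. ∎

**Comment on other semirings.** Lemma 4.2 relies on an answer only when the row has at most one $1$ on the support of the query. Theorem 1.1 therefore holds for $0/1$ matrices and vectors over every semiring with $0\ne1$, including $\mathbb F_2$ and the integers.

**Comment on the model.** Claim 4.1 uses that the shards are fixed before $M$ is chosen, and Claim 5.1 uses that they are disjoint. In particular, the theorem does not cover a data structure that stores arbitrary functions of rows together with arbitrary functions of columns. We do not know whether either restriction can be removed.
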